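\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Tight Guarantees for Pruning Decision Tree Ensembles\\ With Feature Cost and Ensemble Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to prune a tree ensemble so that it acquires few features and still predicts well. Nan, Wang and Saligrama proved that a linear program solves this problem exactly when accuracy is measured by the average error of the individual trees. We extend their theorem to the loss of the ensemble's own prediction. Take $T$ trees with node scores in a ball of radius $r$, any convex $\beta$-smooth loss, and any $\delta\in(0,1]$. With the cost of the output discounted by $\delta$, our algorithm comes within $\frac{\beta r^2}{2}(\delta^2+\frac{1-\delta^2}{T})+\varepsilon$ of the best tradeoff. The earlier theorem is the case $\beta=0$, $\delta=1$. For the majority vote of a large ensemble, we find a pruning with no training error that costs at most $1/\rho+\varepsilon$ times as much as the cheapest pruning with margin $\rho$. By reduction from Unique Games, we show that neither the term $\beta r^2\delta^2/2$ nor the ratio $1/\rho$ can be improved by any constant factor.
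\end{abstract}

\section{Introduction}

A deployed classifier often has to pay for its inputs. A ranking system spends processor time on each feature it computes, and a diagnostic system has to order tests. Tree ensembles suit this setting: an example needs only the features on its own paths, and a feature bought for one tree is free in all the others. Pruning the trees lowers the cost further, at some loss of accuracy.

Nan, Wang and Saligrama \cite{NWS} wrote this tradeoff as a 0-1 program. Their main theorem is that its linear relaxation is exact. The accuracy term in their program is the average error of the individual trees.

An ensemble, however, predicts by averaging or voting, and the quality of that prediction can be very different. If every example is classified correctly by $60\%$ of the trees, the average tree error is $0.4$, while the vote makes no mistake. A linear objective cannot tell this situation from one in which all trees fail on the same $40\%$ of the examples.

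This paper treats the loss of the combined prediction. We round the same polytope in a way that correlates the trees enough for them to share features, while keeping their average concentrated. The resulting Theorem~\ref{thm:main} applies to every smooth convex loss and contains the theorem of \cite{NWS} as its linear case. Corollary~\ref{cor:budget} gives a version with a budget, and Theorem~\ref{thm:vote} handles the error of the majority vote. Theorem~\ref{thm:hard} shows that for large ensembles all three are the best possible in polynomial time, constants included, under the Unique Games Conjecture.

\section{Related Work}

Cost-complexity pruning \cite{CART} balances the error of one tree against its size, and Sherali et al.\ \cite{SHJ} gave an exact linear description of the prunings of one tree. Nan et al.\ \cite{NWS} extended this description to ensembles with shared features. Their later paper \cite{NWS2} adds evaluation cost and a primal-dual solver, and keeps the linear objective.

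Several methods prune for the combined prediction. ForestPrune \cite{LM} removes layers under a regularized least-squares criterion. Liu et al.\ \cite{LMR} extract rules by integer programming, and Emine et al.\ \cite{EFMV} remove whole trees while preserving the predictions. These methods aim at small models. Harviainen et al.\ \cite{HSSS} proved that exact pruning for size and majority-vote error is NP-hard already for two trees. We know of no earlier polynomial-time guarantee for the loss of the ensemble under shared feature costs.

We use several known tools. Rounding with one common threshold underlies the Lov\'asz extension \cite{Lov}, and drawing a threshold from a subinterval is familiar from prize-collecting problems \cite{WS}. We solve the relaxation by the conditional gradient method \cite{FW,Bach} and Picard's reduction of closure problems to minimum cut \cite{Pic}. Our lower bounds use the subcube test of Bansal and Khot \cite{BK} and its analysis \cite{Sve,Man}. What we add is the partly shared threshold of Lemma~\ref{lem:round}, the guarantees for pruning, and an embedding of the test in an ensemble that loses nothing in the constants.

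\section{Background and Notations}

We are given trees $\cT_1,\dots,\cT_T$, a sample of $N$ examples with labels $y_i$, and a cost $c_k\ge0$ for each feature $k$. Write $\pa(h)$ for the parent of a node $h$, $S_h$ for the set of examples that reach $h$, and $I$ for the set of internal nodes of all trees. Each node comes with a score vector $s_h$, which its tree outputs if $h$ becomes a leaf. The score may be a vote, a class distribution or a regression value. All scores lie in a Euclidean ball of radius $r$.

Define
\[
Q=\{x\in[0,1]^I:\ x_h\le x_{\pa(h)}\text{ for every non-root }h\in I\}.
\]
A \emph{pruning} is an integral point $P\in Q$, where $P_h=1$ means that the split at $h$ is kept. Set $x_h=0$ at the original leaves and $x_{\pa(h)}=1$ at the roots, and put
\[
z_h(x)=x_{\pa(h)}-x_h,\qquad
w_{k,i}(x)=\max\{x_h:\ i\in S_h,\ h\text{ tests feature }k\},
\]
with $\max\emptyset=0$. For a pruning, $z_h$ indicates that $h$ is a leaf, and $w_{k,i}$ that example $i$ acquires feature $k$. The ensemble prediction, the loss and the cost are
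\[
F_i(x)=\frac1T\sum_{h:\,i\in S_h}z_h(x)s_h,\qquad
L(x)=\frac1N\sum_i\ell_i(F_i(x)),\qquad
C(x)=\frac1N\sum_{i,k}c_kw_{k,i}(x).
\]
The map $F_i$ is affine. Its values lie in the convex hull of the scores, since the $z_h$ on a root-to-leaf path are nonnegative and sum to one. The function $C$ is convex and nondecreasing.

In Section~\ref{sec:smooth}, each $\ell_i$ is convex and has a $\beta$-Lipschitz gradient on that convex hull. Squared and logistic losses are examples. Thus for $x,x'\in Q$,
\begin{equation}\label{eq:smooth}
L(x')\le\Phi_x(x'):=L(x)+\langle\nabla L(x),x'-x\rangle+\frac{\beta}{2N}\sum_i\|F_i(x')-F_i(x)\|^2 .
\end{equation}
Running times count arithmetic operations, random draws and evaluations of $\ell_i$ and $\nabla\ell_i$. For a price $\lambda\ge0$, let $\OPT_\lambda$ be the minimum of $L+\lambda C$ over prunings. It is at least the relaxed value $\min_Q(L+\lambda C)$.

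The program (IP3) of \cite{NWS} is the case where $s_h$ is the unit vector of the class predicted at $h$ and $\ell_i(F)=1-F_{y_i}$, so that $\beta=0$. Its relaxation is also ours. Indeed, its leaf variables $z$ correspond to $x_h=1-\sum_u z_u$, summed over $h$ and its ancestors. Its per-tree feature variables are then coordinates of $x$, and the least feasible value of its shared feature variable is $w_{k,i}(x)$.

\section{Pruning with Ensemble Losses}\label{sec:smooth}

For $x\in Q$ and $\theta\in(0,1]$, let $x^{[\theta]}$ be the pruning that keeps the splits with $x_h\ge\theta$. Each tree may use its own threshold, and the question is how to correlate the thresholds.

The two obvious choices both fail. Consider one example and $T$ stumps that test the same feature of cost $1$. Each root has score $0$, and the example reaches a leaf of score $1$. If all $x_h=1/2$, one common uniform threshold turns the prediction $1/2$ into $0$ or $1$, however large $T$ is. If all $x_h=1/T$, independent uniform thresholds raise the expected cost from $1/T$ to at least $1-1/e$.

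We let the trees share only the low thresholds. Fix $\delta\in(0,1]$.
\begin{enumerate}
\item Draw $a$ uniformly from $(0,\delta]$.
\item Independently for each $t$, set $\theta_t=a$ with probability $\delta$. Otherwise draw $\theta_t$ uniformly from $(\delta,1]$.
\item Return the pruning $P$ that agrees with $x^{[\theta_t]}$ on $\cT_t$ for each $t$.
\end{enumerate}

\begin{lemma}\label{lem:round}
For every $x\in Q$, this procedure satisfies
\begin{enumerate}
\item[(i)] $\E P=x$;
\item[(ii)] $C(P)\le C(x^{[a]})$ always, and $\E\,C(x^{[a]})\le C(x)/\delta$;
\item[(iii)] $\E\|F_i(P)-F_i(x)\|^2\le r^2\big(\delta^2+\frac{1-\delta^2}{T}\big)$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $\theta_t$ is uniform on $(0,1]$, which gives (i). Since every $\theta_t\ge a$, we have $P\le x^{[a]}$. Moreover $w_{k,i}(x^{[a]})=1$ exactly when $a\le w_{k,i}(x)$, which has probability at most $w_{k,i}(x)/\delta$. This gives (ii).

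For (iii), let $Y_t(\theta)$ be the output of tree $t$ on example $i$ under $x^{[\theta]}$. For random vectors, write $\mathrm{Cov}(X,X')=\E\langle X-\E X,X'-\E X'\rangle$. If both take values in a ball of radius $r$, this is at most $r^2$, by Cauchy--Schwarz. Given $a$, the outputs $Y_t(\theta_t)$ are independent, and
\[
\E[Y_t(\theta_t)\mid a]=\delta Y_t(a)+\int_\delta^1Y_t(\theta)\,d\theta .
\]
The integral does not depend on $a$. Hence for $t\ne t'$,
\[
\mathrm{Cov}\big(Y_t(\theta_t),Y_{t'}(\theta_{t'})\big)=\delta^2\,\mathrm{Cov}\big(Y_t(a),Y_{t'}(a)\big)\le\delta^2r^2 .
\]
The average $F_i(P)=\frac1T\sum_tY_t(\theta_t)$ has mean $F_i(x)$ by (i). Its variance is at most $(Tr^2+T(T-1)\delta^2r^2)/T^2$, which is the stated bound.
\end{proof}

Put
\[
\Delta=\frac{\beta r^2}{2}\Big(\delta^2+\frac{1-\delta^2}{T}\Big).
\]
By \eqref{eq:smooth} and parts (i) and (iii),
\begin{equation}\label{eq:loss}
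\E L(P)\le\E\Phi_x(P)\le L(x)+\Delta .
\end{equation}
This leads to our main result.

\begin{theorem}\label{thm:main}
Let $\lambda\ge0$, $\delta\in(0,1]$ and $\varepsilon>0$. A deterministic algorithm, running in time polynomial in the input size and $\beta r^2/\varepsilon$, returns a pruning $P$ with
\[
L(P)+\delta\lambda\,C(P)\ \le\ \min_{x\in Q}\big[L(x)+\lambda C(x)\big]+\frac{\beta r^2}{2}\Big(\delta^2+\frac{1-\delta^2}{T}\Big)+\varepsilon .
\]
If $\beta=0$, the bound holds with $\varepsilon=0$.
\end{theorem}

\begin{proof}
\emph{Linear objectives.} For any vector $e$, Lemma~\ref{lem:round} with $\delta=1$ shows that the minimum of $\langle e,x\rangle+\lambda C(x)$ over $Q$ is attained at a pruning. To find one, give each $h\in I$ the weight $e_h$ and each pair $(k,i)$ the weight $\lambda c_k/N\ge0$. A node that tests feature $k$ requires its parent and all pairs $(k,i)$ with $i\in S_h$. An optimal pruning is the node part of a minimum-weight set closed under these requirements. One minimum cut finds such a set \cite{Pic}.

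\emph{The relaxation.} Let $J=L+\lambda C$, and let $x^*$ minimize $J$ over $Q$. Start from $x^0=0$. At step $j$, let $v^j$ minimize $\langle\nabla L(x^j),v\rangle+\lambda C(v)$ over $Q$, and set $x^{j+1}=(1-\alpha_j)x^j+\alpha_jv^j$ with $\alpha_j=2/(j+2)$. Since $\|F_i(v^j)-F_i(x^j)\|\le2r$, inequality \eqref{eq:smooth} and the convexity of $C$ give
\[
J(x^{j+1})\le(1-\alpha_j)J(x^j)+\alpha_j\big[L(x^j)+\langle\nabla L(x^j),v^j-x^j\rangle+\lambda C(v^j)\big]+2\beta r^2\alpha_j^2 .
\]
The bracket is at most $J(x^*)$, by the choice of $v^j$ and the convexity of $L$. Induction yields $J(x^j)-J(x^*)\le8\beta r^2/(j+2)$ for $j\ge1$. Take $x=x^j$ for the first $j\ge1$ at which this bound is at most $\varepsilon$. If $\beta=0$, then $x^1$ is already optimal.

\emph{Rounding.} By \eqref{eq:loss} and Lemma~\ref{lem:round}(ii),
\[
\E_a\Big[\E[\Phi_x(P)\mid a]+\delta\lambda C(x^{[a]})\Big]\le J(x)+\Delta .
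\]
The bracket depends on $a$ only through $x^{[a]}$, which takes at most $|I|+1$ values. Given $a$, the trees are independent, and each has at most $|I|+1$ outcomes with known probabilities. As $\Phi_x$ is quadratic, its conditional expectations can be computed in polynomial time. Choose the $a$ that minimizes the bracket. Then fix the trees one at a time, each to a possible outcome that does not increase the conditional expectation of $\Phi_x$. The resulting pruning satisfies
\[
L(P)+\delta\lambda C(P)\le\Phi_x(P)+\delta\lambda C(x^{[a]})\le J(x)+\Delta.\qedhere
\]
\end{proof}

With $\beta=0$ and $\delta=1$, the theorem says that a pruning attains the value of the linear relaxation. This is the exactness theorem of \cite{NWS,NWS2}. At the other end, $\delta=T^{-1/2}$ gives $\Delta\le\beta r^2/T$. That is the order achieved by independent rounding, with a cost factor of $\sqrt T$ in place of $T$.

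The budget corollary in \cite{NWS} presupposes a price whose optimal pruning costs exactly $B$. A random pruning covers every budget.

\begin{corollary}\label{cor:budget}
For every $B\ge0$ one can sample, in time polynomial in the input size and $\beta r^2/\varepsilon$, a pruning $P$ with
\[
\E\,C(P)\le B/\delta,\qquad \E L(P)\le\min\{L(x):x\in Q,\ C(x)\le B\}+\Delta+\varepsilon .
\]
\end{corollary}

\begin{proof}
Run the iteration above with $\lambda=0$ on the polytope $\{x\in Q:C(x)\le B\}$. Each step is a linear program, and the analysis is unchanged. Then apply Lemma~\ref{lem:round}(ii) and \eqref{eq:loss}.
\end{proof}

\paragraph{Complexity:} Theorem~\ref{thm:main} uses $O(1+\beta r^2/\varepsilon)$ minimum cuts, each in a graph with $O(|I|+\sum_{h\in I}|S_h|)$ arcs. If the output may contain several differently pruned copies of a tree, the $1/T$ term can be made as small as desired. It suffices to repeat all trees equally often, which does not increase the relaxed optimum.

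\section{Pruning for the Majority Vote}

Now let there be $M\ge2$ classes, and let $s_h$ be the unit vector of the class predicted at $h$. The margin of example $i$ is
\[
m_i(x)=F_i(x)_{y_i}-\max_{y\ne y_i}F_i(x)_y .
\]
Let $\err(P)$ be the fraction of examples with $m_i(P)\le0$, so that ties count as errors. For $\rho\in(0,1]$, define the hinge loss
\[
H_\rho(x)=\frac1N\sum_i\max\{0,\,1-m_i(x)/\rho\}.
\]
Let $B_\rho$ be the least cost of a pruning whose margins are all at least $\rho$, or $\infty$ if there is none.

Here only the sign of the margin has to survive, so we can discard the low thresholds altogether.

\begin{lemma}\label{lem:vote}
Fix $x\in Q$ and $a\in(0,1)$. Form $P$ from independent thresholds $\theta_t$ that are uniform on $(a,1]$. Then $C(P)\le C(x^{[a]})\le C(x)/a$. If $m_i(x)>a$, then
\[
\Pr[m_i(P)\le0]\le M\exp\big(-T(m_i(x)-a)^2/2\big).
\]
\end{lemma}

\begin{proof}
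The cost bound follows from $P\le x^{[a]}$ and $w_{k,i}(x^{[a]})\le w_{k,i}(x)/a$. Fix $y\ne y_i$. Let $Z_t(\theta)$ be $1$, $-1$ or $0$ according to whether tree $t$ of $x^{[\theta]}$ votes for $y_i$, for $y$ or for neither on example $i$. Then $\frac1T\sum_t\int_0^1Z_t\ge m_i(x)$. Since $Z_t\le1$,
\[
\E\Big[\frac1T\sum_tZ_t(\theta_t)\Big]\ge\frac{m_i(x)-a}{1-a}\ge m_i(x)-a .
\]
Apply Hoeffding's inequality and a union bound over $y$.
\end{proof}

\begin{theorem}\label{thm:vote}
There are randomized polynomial-time algorithms with the following guarantees.
\begin{enumerate}
\item[(a)] For all $\rho\in(0,1]$ and $\lambda\ge0$,
\[
\E\big[\err(P)+\rho\lambda\,C(P)\big]\le\min_{x\in Q}\big[H_\rho(x)+\lambda C(x)\big]+\frac3\rho\sqrt{\frac{\ln M}{T}} .
\]
\item[(b)] If $B_\rho<\infty$, $0<\delta<\rho$ and $T\ge2\ln(2NM)/(\rho-\delta)^2$, then $C(P)\le B_\rho/\delta$ always, and $\err(P)=0$ with probability at least $1/2$.
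\end{enumerate}
\end{theorem}

\begin{proof}
(a) Each $m_i$ is a minimum of affine functions, so a linear program finds a minimizer $x$. Draw $a$ uniformly from $(0,\rho)$ and apply Lemma~\ref{lem:vote}. As in Lemma~\ref{lem:round}(ii), $\E\,C(P)\le C(x)/\rho$. Separating the cases $a\ge m_i(x)$ and $a<m_i(x)$ gives
\[
\Pr[m_i(P)\le0]\le\max\{0,1-m_i(x)/\rho\}+\frac1\rho\int_0^\infty\min\{1,Me^{-Tu^2/2}\}\,du .
\]
Beyond $u_0=\sqrt{2\ln M/T}$, the integrand is at most $e^{-T(u-u_0)^2/2}$. So the integral is at most $u_0+\sqrt{\pi/(2T)}\le3\sqrt{\ln M/T}$. Now average over $i$.

(b) Minimize $C(x)$ over $x\in Q$ subject to $m_i(x)\ge\rho$ for all $i$. This linear program has value at most $B_\rho$. Apply Lemma~\ref{lem:vote} with $a=\delta$, and take a union bound over the examples.
\end{proof}

For two classes and $\rho=1$, the hinge loss is twice the average tree error, so the benchmark in (a) is the one in \cite{NWS}, up to scaling. Smaller $\rho$ gives credit to ensembles whose trees correct one another. In the example of the introduction, $H_{0.2}=0$.

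\section{Matching Lower Bounds}

We use two external statements. A unique game is a biregular bipartite graph on $V\cup W$ with a permutation $\pi_{vw}$ of $[R]$ on each edge. A labeling $\Lambda$ satisfies the edge if $\pi_{vw}(\Lambda(w))=\Lambda(v)$. The first statement is a standard equivalent form \cite{KR,BK2} of Khot's conjecture \cite{Khot}; see also \cite[Conjecture 2.1]{Vis}.

\paragraph{Unique Games Conjecture (UGC):} For every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[] \textsc{Yes}: for some $W'\subseteq W$ with $|W'|\ge(1-\gamma)|W|$, one labeling satisfies all edges that meet $W'$.
\item[] \textsc{No}: no labeling satisfies more than a $\gamma$ fraction of the edges.
\end{itemize}
A proof of the conjecture was announced in 2026 \cite{UGT}. We keep it as an explicit hypothesis, so our arguments do not depend on that preprint.

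The second statement concerns functions $f:[b]^R\to\{0,1\}$ under the uniform measure. Let $\mathrm{Inf}^{\le d}_l(f)$ be the usual degree-$d$ influence of coordinate $l$. These influences are nonnegative and sum to at most $d$ \cite{MOO}. For $\xi,\xi'\in[b]^R$, let $\mathrm{Cube}(\xi,\xi')$ be the set of points that agree with $\xi$ at every $l$ with $\xi'_l\ne1$. For uniform $\xi'$, each coordinate is free independently with probability $1/b$. The following is a known consequence of the ``It Ain't Over Till It's Over'' theorem \cite[Theorem 4.9]{MOO}.

\begin{theorem}[{\cite[Theorem 11 and footnote 6]{Man}; see also \cite[Theorem 4.1]{Sve}}]\label{thm:over}
For all $b\ge2$ and $\eta_0>0$ there are $\tau>0$ and integers $\nu,d$, independent of $R$, with the following property. Let $f_1,\dots,f_\nu:[b]^R\to\{0,1\}$ have means at most $1-\eta_0$. Suppose that no coordinate has degree-$d$ influence above $\tau$ on two of them. Then, for uniform $\xi,\xi'$, the probability that all $f_j$ are identically $1$ on $\mathrm{Cube}(\xi,\xi')$ is at most $\eta_0$.
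\end{theorem}

We first construct a hard set system. Its elements will become examples, and each index $\omega$ will become a tree. An example follows only one path in a tree, so the sets with the same $\omega$ must be disjoint.

\begin{lemma}\label{lem:sets}
Assume the UGC. Fix rationals $p,\eta\in(0,1)$ and an integer $K_0\ge1$. Consider systems of sets $E(g,\omega)\subseteq U$, indexed by $g\in G=V\times[K_0]$ and $\omega\in\Omega$, such that
\begin{itemize}
\item for each $\omega$, the sets $E(g,\omega)$ are pairwise disjoint and have at least two elements each;
\item $|U|/|G|$ is an integer and is at least $1/\eta$;
\item for $A\subseteq U$, the number $q_v(A)=\Pr_\omega[E((v,k),\omega)\subseteq A]$, with $\omega$ uniform, does not depend on $k$.
\end{itemize}
Write $\mu(A)=|A|/|U|$. It is NP-hard to distinguish the following cases.
\begin{itemize}
\item[] \textsc{Yes}: some $A$ has $\mu(A)\le p+\eta$ and $q_v(A)\ge p$ for all $v$.
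\item[] \textsc{No}: every $A$ satisfies $\Pr_v[q_v(A)>\eta]\le\mu(A)+\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\eta_0=\eta/3$, and choose an integer $b\ge1/\eta_0$ for which $pb$ is an integer. Take $\tau,\nu,d$ from Theorem~\ref{thm:over}, and put
\[
n=\big\lceil\max\{2\nu/\eta_0,\ 4/\eta_0^2\}\big\rceil,\qquad
\gamma=\min\big\{\eta_0,\ (\eta_0\tau/(nd))^2\big\}.
\]
Start from a unique game with this $\gamma$, and let $D$ be the degree of the vertices in $V$. Identify $G$ with a cyclic group, and set
\[
U=W\times[n]\times G\times[b]^R,\qquad \Omega=([D]\times G)^n\times[b]^R\times[b]^R .
\]
We call the copy of $[b]^R$ indexed by $(w,j,\sigma)$ a \emph{table}. For $g=(v,k)$ and $\omega=((e_j,\sigma_j)_{j\le n},\xi,\xi')$, let $w_j$ be the $e_j$-th neighbor of $v$. Define
\[
E(g,\omega)=\big\{(w_j,\ j,\ \sigma_j+g,\ \zeta\circ\pi_{vw_j}):\ j\in[n],\ \zeta\in\mathrm{Cube}(\xi,\xi')\big\},
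\]
where $(\zeta\circ\pi)_l=\zeta_{\pi(l)}$. The table $(w_j,j,\sigma_j+g)$ is the $j$-th \emph{query}.

The system has polynomial size, each set has at least $n\ge2$ elements, and $|U|/|G|$ is a multiple of $b$. For fixed $\omega$, the second and third coordinates of an element determine $g$, which gives disjointness. For fixed $g$, the shifts $\sigma_j+g$ are independent and uniform, so $q_v$ does not depend on $k$.

\emph{The \textsc{Yes} case.} Let $A$ contain all tables with $w\notin W'$. From each table with $w\in W'$, let it contain the points whose coordinate $\Lambda(w)$ is at most $pb+1$. Then $\mu(A)\le p+1/b+\gamma\le p+\eta$. We have $E((v,k),\omega)\subseteq A$ whenever $\xi'_{\Lambda(v)}\ne1$ and $\xi_{\Lambda(v)}\le pb+1$. Since $pb+1\le b$, this has probability $(1-1/b)(p+1/b)\ge p$.

\emph{The \textsc{No} case.} Fix $A$. Its indicator is a Boolean function on each table. The \emph{list} of a table consists of the coordinates with degree-$d$ influence above $\tau$, and has size at most $d/\tau$. Queries $j\ne j'$ \emph{collide} if the images of their lists under $\pi_{vw_j}$ and $\pi_{vw_{j'}}$ intersect.

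Fix $j\ne j'$ and label the game at random as follows. Each $w$ picks a uniform $\sigma$ and takes a uniform label from the list of $(w,j,\sigma)$. Each $v$ picks a uniform neighbor $w'$, a uniform $\sigma'$ and a uniform $l$ from the list of $(w',j',\sigma')$, and takes the label $\pi_{vw'}(l)$. Empty lists give arbitrary labels. On a uniform edge, the two chosen tables are distributed as queries $j$ and $j'$ of a uniform $v$. If they collide, the edge is satisfied with probability at least $(\tau/d)^2$. Hence they collide with probability at most $\gamma(d/\tau)^2$.

Summing over pairs, some collision occurs with probability at most $\eta_0^2$. Call $v$ \emph{bad} if this probability, conditioned on $v$, exceeds $\eta_0$. At most an $\eta_0$ fraction of the vertices are bad.

Call a table \emph{sparse} if $A$ has density at most $1-\eta_0$ in it. Call $v$ \emph{full} if its expected number of sparse queries is less than $\eta_0n$. The queries of a full vertex have average density at least $(1-\eta_0)^2\ge1-2\eta_0$. By biregularity, query $j$ of $v$ is a uniform table when $v$ and $j$ are uniform. Therefore
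\[
\mu(A)\ge(1-2\eta_0)\Pr_v[v\text{ is full}]\ge\Pr_v[v\text{ is full}]-2\eta_0 .
\]

Finally, let $v$ be neither bad nor full. Its number of sparse queries is a sum of independent indicators with mean at least $\eta_0n\ge2\nu$. By Chebyshev's inequality, it is less than $\nu$ with probability at most $4/(\eta_0n)\le\eta_0$. So with probability at least $1-2\eta_0$ there are $\nu$ sparse queries and no collision. Condition on such queries. Theorem~\ref{thm:over} applies to the functions $\zeta\mapsto\mathbf 1_A(w_j,j,\sigma_j+g,\zeta\circ\pi_{vw_j})$ of $\nu$ sparse queries. It shows that $E(g,\omega)\subseteq A$ with conditional probability at most $\eta_0$. Thus $q_v(A)\le3\eta_0=\eta$. The bad and full vertices together form a fraction at most $\mu(A)+\eta$ of $V$.
\end{proof}

For two classes we identify a score with a vote in $\{0,1\}$. The squared loss $(F-y_i)^2$ then has $\beta=2$ and $r=1/2$, so $\Delta\to\delta^2/4$ as $T\to\infty$.

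We also determine what is possible with no discount on the cost. Let $\psi:[0,1]\to[0,1]$ be continuous, convex, nonincreasing and efficiently computable, with $\psi(0)=1$ and $\psi(1)=0$. The \emph{$\psi$-loss} of an example is $\psi$ of the fraction of trees that vote correctly. Put
\[
\Gamma(\psi)=\max_{0\le p\le1}\big(1-p-\psi(p)\big).
\]
Since $\psi(p)\le1-p\le\psi(p)+\Gamma(\psi)$, an optimal pruning for the linear objective of \cite{NWS} has value at most $\OPT_\lambda+\Gamma(\psi)$ under the $\psi$-loss.

\begin{theorem}\label{thm:hard}
Assume the UGC and $\mathrm{NP}\ne\mathrm{RP}$. Fix $\varepsilon>0$ and rationals $\delta\in(0,1]$ and $\rho\in(0,1)$. No randomized polynomial-time algorithm has any of the following guarantees, even for two classes, binary trees, feature costs in $\{0,1\}$ and $T\ge N^3$.
\begin{enumerate}
\item[(a)] For the squared loss, $\E[L(P)+\delta\lambda C(P)]\le\OPT_\lambda+\delta^2/4-\varepsilon$.
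\item[(b)] For the squared loss, $\E\,C(P)\le B/\delta$, and $\E L(P)\le L(P')+\delta^2/4-\varepsilon$ for every pruning $P'$ of cost at most $B$.
\item[(c)] For a fixed $\psi$-loss, $\E[L(P)+\lambda C(P)]\le\OPT_\lambda+\Gamma(\psi)-\varepsilon$.
\item[(d)] Whenever $B_\rho<\infty$, with probability at least $1/2$, $\err(P)=0$ and $C(P)\le(1/\rho-\varepsilon)B_\rho$.
\item[(e)] $\E[\err(P)+(\rho+\varepsilon)\lambda C(P)]\le H_\rho(P')+\lambda C(P')+O(T^{-1/2})$ for every pruning $P'$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\varepsilon$ is small. Take a set system from Lemma~\ref{lem:sets}, with parameters chosen below.

\emph{The ensemble.} Each element of $U$ is an example of label $0$, called a \emph{carrier}. For each $g\in G$ there is a group of further examples, called \emph{targets}. The groups have equal size, and there are $N_1$ targets in all. There are $K_0$ features of cost $1$, each equal to $1$ on targets and $0$ on carriers.

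For each $\omega$ there is a feature of cost $0$. It takes the value $g$, coded as an integer, on the targets of group $g$ and on the carriers in $E(g,\omega)$. It takes one further value on the remaining carriers. This is well defined by disjointness. Tree $\omega$ first separates the values of this feature by binary splits. The remaining carriers end in a leaf. The examples with value $g=(v,k)$ reach a node, called a \emph{gate}, that tests the $k$-th paid feature. The gate sends the targets to a leaf with vote $1$ and the carriers to a leaf with vote $0$. Every other node, including the gate itself, votes $0$.

Repeating all indices $\omega$ equally often changes no $q_v$. We may therefore assume that $|\Omega|\ge N^3$ and that $p|\Omega|$ and $\eta|\Omega|$ are integers.

For a pruning $P$, let $o_g$ be the fraction of the gates of $g$ whose split is kept. Then targets of group $g$ receive the average vote $o_g$, and carriers receive $0$. Let $A_k$ be the set of carriers that acquire paid feature $k$, and let $\bar\mu$ be the average of $\mu(A_k)$ over $k$. Keeping a gate of $(v,k)$ puts all its carriers in $A_k$, so $o_{(v,k)}\le q_v(A_k)$. Each target acquires at most one paid feature, so
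\begin{equation}\label{eq:cost}
K_0|U|\bar\mu\le N\,C(P)\le K_0|U|\bar\mu+N_1 .
\end{equation}
The two cases of Lemma~\ref{lem:sets} now imply the following.
\begin{itemize}
\item[] \textsc{Yes}: some pruning has $o_g=p$ for all $g$ and $\bar\mu\le p+\eta$. To obtain it, keep all free splits, and for each $g$ keep exactly $p|\Omega|$ gates with $E(g,\omega)\subseteq A$.
\item[] \textsc{No}: in every pruning, at least a fraction $1-\bar\mu-\eta$ of the groups have $o_g\le\eta$.
\end{itemize}

\emph{Parts (a), (b) and (c).} Take a large integer $\kappa$ that is a multiple of the denominator of $\delta$. Set $K_0=\kappa^2$, $N_1=\kappa|U|$ and $\phi=N_1/N=\kappa/(\kappa+1)$. The targets now make up almost all of the sample, but they contribute little to the cost, because \eqref{eq:cost} reads
\[
\phi\bar\mu\le C(P)/\kappa\le\phi(\bar\mu+1/\kappa).
\]

For (a), give label $1$ to a $\delta$ fraction of each group and label $0$ to the rest. The average squared loss in group $g$ is then $\delta(1-\delta)+(o_g-\delta)^2$. Take $p=\delta/2$, $\lambda=\delta/\kappa$ and $\eta<\delta$. In the \textsc{Yes} case,
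\begin{equation}\label{eq:yes}
\OPT_\lambda\le\phi\big[\delta(1-\delta)+\delta^2/4+\delta(\delta/2+\eta+1/\kappa)\big].
\end{equation}
In the \textsc{No} case, every pruning satisfies
\begin{align*}
L(P)+\delta\lambda C(P)&\ge\phi\big[\delta(1-\delta)+(1-\bar\mu-\eta)(\delta-\eta)^2+\delta^2\bar\mu\big]\\
&\ge\phi\big[\delta(1-\delta)+(1-\eta)(\delta-\eta)^2\big].
\end{align*}
As $\eta\to0$ and $\kappa\to\infty$, the two bounds tend to $\delta-\delta^2/4$ and $\delta$. Fix $\eta$ and $\kappa$ so that their difference exceeds $\delta^2/4-\varepsilon/2$.

For (b), use the same instance with $B=\phi\kappa(p+\eta+1/\kappa)$. The \textsc{Yes} pruning $P'$ costs at most $B$, and $L(P')+\lambda B$ equals the right side of \eqref{eq:yes}. So guarantee (b) gives the same bound on $\E[L(P)+\delta\lambda C(P)]$ as guarantee (a).

For (c), give all targets label $1$ and take $\lambda=1/\kappa$. In the \textsc{Yes} case, $\OPT_\lambda\le\phi[\psi(p)+p+\eta+1/\kappa]$. In the \textsc{No} case, every pruning has
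\[
L(P)+\lambda C(P)\ge\phi\big[(1-\bar\mu-\eta)\psi(\eta)+\bar\mu\big]\ge\phi(1-\eta)\psi(\eta).
\]
The difference tends to $1-p-\psi(p)$. For suitable $p$, $\eta$ and $\kappa$ it exceeds $\Gamma(\psi)-\varepsilon/2$.

\emph{Parts (d) and (e).} Take $K_0=1$, a small $\eta$, and $p=\rho+\eta<1$. Each group is a single target of label $1$, so $N_1\le\eta|U|$. Add $(1-2\eta)|\Omega|$ stumps that test a free feature equal to the label. Their leaves vote correctly and their roots vote $0$.

Carriers always have margin $1$. The target of group $g$ has margin at most
\[
\frac{(1-2\eta)+(2o_g-1)}{2-2\eta}=\frac{o_g-\eta}{1-\eta},
\]
with equality if all stumps are kept. Put $u=|U|/N\in[1/2,1]$. In the \textsc{Yes} case, \eqref{eq:cost} gives $B_\rho\le(\rho+3\eta)u$. In the \textsc{No} case, a pruning with no error has $o_g>\eta$ for all $g$. It therefore has $\bar\mu\ge1-\eta$ and costs at least $(1-\eta)u$. The ratio of the two bounds tends to $1/\rho$ as $\eta\to0$, which is the gap needed for (d).

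For (e), take $\lambda=1/N$ and assume $\rho+\varepsilon\le1$. A single error contributes $\lambda$ to the objective. So in the \textsc{No} case every pruning has
\[
\err(P)+(\rho+\varepsilon)\lambda C(P)\ge(\rho+\varepsilon)(1-\eta)u/N .
\]
In the \textsc{Yes} case, the guarantee is at most $(\rho+3\eta)u/N+O(N^{-3/2})$. This is smaller by a constant factor when $\eta$ is small and $N$ is large.

\emph{Conclusion.} In each part, the assumed algorithm would, on \textsc{Yes} instances and with probability bounded away from zero, return a pruning better than any pruning of a \textsc{No} instance. In (d) this is immediate. In the other parts it follows from Markov's inequality, since the objectives are nonnegative and the gaps are constant factors. The quality of a pruning can be checked in polynomial time, so $\mathrm{NP}=\mathrm{RP}$ would follow.
\end{proof}

Since $\Gamma(\psi)=0$ only for $\psi(p)=1-p$, part (c) shows that the objective of \cite{NWS} is the only $\psi$-loss that can be optimized exactly in polynomial time. In parts (d) and (e), every node votes for the majority label of the examples that reach it, as in \cite{NWS}. In parts (a), (b) and (c), the votes are supplied with the trees, as they are when pruning uses a held-out sample.

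\section{Conclusion}

The exactness of the pruning linear program is the linear case of a tradeoff that holds for all smooth convex losses of the ensemble. In a large ensemble, a factor $1/\delta$ in feature cost reduces the excess to $\beta r^2\delta^2/2$, and a factor $1/\rho+\varepsilon$ suffices to recover a correct vote when some pruning has margin $\rho$. Both constants are optimal under the UGC, unless $\mathrm{NP}=\mathrm{RP}$. Our lower bounds use many trees and some free features. We have not determined the best dependence on $T$ for small ensembles.

\end{document}
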